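\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathrm e}
\newcommand{\dif}{\mathrm d}
\newcommand{\sL}{\mathscr L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\bd}{\mathbf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\tD}{\widetilde\Delta}
\allowdisplaybreaks

\begin{document}

\title[Sharp exponents of EM schemes for invariant measures]{Sharp convergence exponents of EM schemes for invariant measures of stable SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

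\begin{abstract}
We consider SDEs with $\gamma$-H\"older coefficients, dissipative drift and multiplicative $\alpha$-stable noise, for all $\alpha\in(0,2)$ and $\gamma\in((1-\alpha)_+,1]$. In the Wasserstein metric with cost $|x-y|^\gamma\wedge1$, the invariant measure of the Euler--Maruyama scheme converges with exponent $(\alpha+2\gamma-1)\wedge\alpha$ if $\alpha\le1$ and $(2\gamma/\alpha)\wedge1$ if $\alpha>1$, with explicit logarithmic factors in some regimes. We prove that these exponents are optimal, and we also find the optimal exponent in total variation. This improves a theorem of Chen, Xu, Zhang and Zhang throughout its range and removes its restriction $\alpha>1/2$. For $\alpha<1$ the exponent cannot exceed $\alpha$, even for additive noise and a smooth drift with bounded derivatives.
\end{abstract}

\maketitle

\section{Introduction}

One way to sample from a probability measure is to discretize an ergodic stochastic differential equation (SDE) that leaves it invariant. For heavy-tailed targets it is natural to drive the equation by a stable process (see \cite{ZZ23}). The discretization has its own invariant measure, and hence a bias that a longer run does not remove. This paper determines the worst-case exponent of that bias as a function of the step size.

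Let $\alpha\in(0,2)$, and let $(L_t)_{t\ge0}$ be the rotationally invariant $\alpha$-stable process in $\R^d$ with L\'evy measure $|z|^{-d-\alpha}\dif z$. Thus $\E\e^{i\zeta\cdot L_t}=\e^{-c_*t|\zeta|^\alpha}$ for some $c_*=c_*(d,\alpha)>0$. Consider
\begin{equation}\label{sde}
\dif X_t=b(X_t)\dif t+\sigma(X_{t-})\dif L_t .
\end{equation}
We work under the two assumptions of Chen, Xu, Zhang and Zhang \cite{CXZZ}. The first is:
\begin{itemize}
\item[$(\mathbf H^\gamma)$] There are $\gamma\in((1-\alpha)_+,1]$ and $\kappa_0>1$ such that, for all $x,y,v\in\R^d$,
\begin{gather*}
\kappa_0^{-1}|v|\le|\sigma(x)v|\le\kappa_0|v|,\qquad \|\sigma(x)-\sigma(y)\|\le\kappa_0|x-y|^\gamma,\\
|b(0)|\le\kappa_0,\qquad |b(x)-b(y)|\le\kappa_0(|x-y|^\gamma+|x-y|).
\end{gather*}
\end{itemize}
The second is dissipativity: for some $\kappa_1,\kappa_2>0$,
\begin{equation}\label{dis}
x\cdot b(x)\le-\kappa_1|x|^2+\kappa_2,\qquad x\in\R^d .
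\end{equation}
Put $\Theta:=(d,\alpha,\gamma,\kappa_0,\kappa_1,\kappa_2)$ and $\jp x:=(1+|x|^2)^{1/2}$.

Under $(\mathbf H^\gamma)$, equation \eqref{sde} is weakly well posed (see \cite{CZZ21,MZ22}). We write $(P_t)_{t\ge0}$ for its semigroup. Its generator is $\sL f(x)=\sL_xf(x)$, where
\begin{gather*}
\sL_xf(y):=b(x)\cdot\nabla f(y)+\sL^{(\alpha)}_{\sigma(x)}f(y),\\
\sL^{(\alpha)}_Af(y):=\frac12\int_{\R^d}\big(f(y+Az)+f(y-Az)-2f(y)\big)\frac{\dif z}{|z|^{d+\alpha}} .
\end{gather*}
By \cite[Theorem 1.1]{MZ22}, $P_1$ has a density $p_1$ with
\begin{equation}\label{hk}
p_1(x,y)\asymp(1+|\varpi(x)-y|)^{-d-\alpha},\qquad|\nabla_xp_1(x,y)|\lesssim p_1(x,y).
\end{equation}
Here $\varpi$ is the time-one map of a mollified flow of $b$, so $|\varpi(x)|\lesssim\jp x$, and the constants depend only on $\Theta$.

Fix $p:=\alpha/2$ if $\alpha\le1$ and $p:=1$ if $\alpha>1$. By \cite[Theorem 1.2]{ZZ23}, under \eqref{dis} there is a unique invariant probability measure $\mu$, and
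\begin{equation}\label{erg}
|P_tg(x)-\mu(g)|\le C\e^{-\lambda_0t}\jp x^p\,\|g/\jp\cdot^p\|_\infty,\qquad t\ge0 .
\end{equation}
One can take $C,\lambda_0>0$ to depend only on $\Theta$. This follows from Harris' theorem \cite{HM11}, because $\sL\jp\cdot^p\le-c\jp\cdot^p+C$ and \eqref{hk} gives a minorization on every ball.

The Euler--Maruyama (EM) scheme with step size $\eta$ is
\begin{equation}\label{em}
Y_{n+1}=Y_n+\eta b(Y_n)+\sigma(Y_n)(L_{(n+1)\eta}-L_{n\eta}).
\end{equation}
For small $\eta$ it has a unique invariant probability measure $\mu_\eta$ (see Lemma \ref{tail}).

\subsection{Main results}
For a distance $\bd$ on $\R^d$, the Wasserstein metric in its dual form is
\[
\cW_{\bd}(\mu,\mu_\eta)=\sup\big\{|\mu(g)-\mu_\eta(g)|:\ |g(x)-g(y)|\le\bd(x,y)\big\}.
\]
We use $\bd_\theta(x,y):=|x-y|^\theta\wedge1$ for $\theta\in(0,1]$, and $\bd_0(x,y):=\one_{x\ne y}$, which gives the total variation distance. For $\bd(x,y)=|x-y|$ we write $\cW_1$. By truncation and mollification, each supremum may be restricted to $g\in C_b^\infty$.

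The basic idea is as follows. Let $\xi\sim\mu_\eta$ be independent of $L$, and for $s\in(0,\eta]$ set
\[
Z^x_s:=x+sb(x)+\sigma(x)L_s,\qquad T_sg(x):=\E g(Z^x_s),\qquad Z_s:=Z^\xi_s .
\]
Stein's method, as used in \cite{FSX19,CXZZ}, expresses $\mu_\eta(g)-\mu(g)$ through quantities of the form
\begin{equation}\label{Lam}
\Lambda_s(a,H):=\E\big[(a(Z_s)-a(\xi))H(Z_s)\big].
\end{equation}
Either $(a,H)=(g,1)$, or $a$ is a coefficient of $\sL$ and $H$ is a derivative of the solution of the Stein/Poisson equation
\begin{equation}\label{stein}
\sL f=-\bar g,\qquad \bar g:=g-\mu(g).
\end{equation}
Taking absolute values inside \eqref{Lam} loses a cancellation. We recover it by showing that, uniformly in $\eta$, the density of $\mu_\eta$ has Besov regularity in $L^1$ of order
\[
\delta:=\gamma-(1-\alpha)_+\in(0,\alpha\wedge1].
\]

To state the rates, put $\bar\alpha:=\alpha\vee1$ and
\[
\iota:=\begin{cases}1,&\alpha<1,\\2,&\alpha=1,\\0,&\alpha>1,\end{cases}
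\qquad
\cR_\eta(\lambda):=\begin{cases}
\eta^{\lambda/\bar\alpha},&0<\lambda<\alpha,\\
\eta^{\alpha\wedge1}|\log\eta|^{\iota+1},&\lambda=\alpha,\\
\eta^{\alpha\wedge1}|\log\eta|^{\iota},&\lambda>\alpha .
\end{cases}
\]

\begin{theorem}\label{main}
Let $\alpha\in(0,2)$, assume $(\mathbf H^\gamma)$ and \eqref{dis}, and let $\theta\in((1-\alpha)_+,\gamma]$. There exist $\eta_0=\eta_0(\Theta)>0$ and $C=C(\Theta,\theta)$ such that
\[
\cW_{\bd_\theta}(\mu,\mu_\eta)\le C\,\cR_\eta(\delta+\theta),\qquad\eta\in(0,\eta_0).
\]
In particular, $\cW_{\bd_\gamma}(\mu,\mu_\eta)$ is at most a constant times the following quantity:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc}
&\gamma<\bar\alpha/2&\gamma=\bar\alpha/2&\gamma>\bar\alpha/2\\\hline
\alpha<1&\eta^{\alpha+2\gamma-1}&\eta^\alpha|\log\eta|^2&\eta^\alpha|\log\eta|\\
\alpha=1&\eta^{2\gamma}&\eta|\log\eta|^3&\eta|\log\eta|^2\\
\alpha>1&\eta^{2\gamma/\alpha}&\eta|\log\eta|&\eta
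\end{array}
\]
\end{theorem}

The next two theorems concern total variation and $\cW_1$.

\begin{theorem}\label{tv}
Let $\alpha\in(0,2)$, and assume $(\mathbf H^\gamma)$ and \eqref{dis} with $(\alpha,\gamma)\ne(1,1)$. There exist $\eta_0,C>0$ depending only on $\Theta$ such that
\[
\cW_{\bd_0}(\mu,\mu_\eta)\le C\,\cR_\eta(\delta),\qquad\eta\in(0,\eta_0).
\]
This rate is $\eta^{\gamma/\alpha}$ for $\alpha\ge1$. For $\alpha<1$ it is $\eta^{\alpha+\gamma-1}$ if $\gamma<1$ and $\eta^\alpha|\log\eta|^2$ if $\gamma=1$.
\end{theorem}

\begin{theorem}\label{w1}
Let $\alpha\in(1,2)$. Assume $(\mathbf H^\gamma)$ and
\begin{equation}\label{mon}
(x-y)\cdot(b(x)-b(y))\le-\kappa_1|x-y|^2+\kappa_2,\qquad x,y\in\R^d .
\end{equation}
There exist $\eta_0,C>0$ depending only on $\Theta$ such that $\cW_1(\mu,\mu_\eta)\le C\cR_\eta(2\gamma)$ for $\eta\in(0,\eta_0)$. In particular, $\cW_1(\mu,\mu_\eta)\le C\eta$ if $\gamma>\alpha/2$.
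\end{theorem}

The exponents in Theorems \ref{main} and \ref{tv} are optimal in every dimension.

\begin{theorem}\label{low}
Let $d\ge1$, $\alpha\in(0,2)$, $\gamma\in((1-\alpha)_+,1]$ and $\theta\in[0,\gamma]$. There are $\kappa_0,\kappa_1,\kappa_2$ and $c>0$ such that the following statements hold, with all coefficients satisfying $(\mathbf H^\gamma)$ and \eqref{dis} for these constants.
\begin{enumerate}
\item[(i)] For every sufficiently small $\eta$ there are smooth $b,\sigma$ with
\[
\cW_{\bd_\theta}(\mu,\mu_\eta)\ge c\,\eta^{((\delta+\theta)\wedge\alpha)/\bar\alpha}.
\]
One can take $\sigma=\mathbb I$ if $\alpha\le1$, and $b(x)=-x$ if $\alpha>1$.
\item[(ii)] Let $\alpha\le1$ and $\sigma=\mathbb I$. There are a single drift $b$, with bounded derivatives of every positive order, and a sequence $\eta_n\to0$ such that $\cW_{\bd_1}(\mu,\mu_{\eta_n})\ge c\,\eta_n^\alpha$.
\item[(iii)] Let $\alpha\le1$ and $\sigma=\mathbb I$. There are a single drift $b$ and a sequence $\eta_n\to0$ such that $\cW_{\bd_\theta}(\mu,\mu_{\eta_n})\ge c\,\eta_n^{\delta+\theta}|\log\eta_n|^{-\alpha}$.
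\end{enumerate}
\end{theorem}

\begin{remark}
Whenever the bound in Theorem \ref{main} or \ref{tv} has no logarithm, it is the exact worst-case order. In the other cases the upper and lower bounds differ by the displayed power of $|\log\eta|$, and we do not determine the correct power. For $\alpha=\gamma=1$, Theorem \ref{tv} with a smaller $\gamma$ gives $\eta^{1-\eps}$ for every $\eps>0$. For Theorem \ref{w1} we claim optimality only when $\gamma>\alpha/2$; it follows from the Ornstein--Uhlenbeck example in \cite[Theorem B.2]{CXZZ}.
\end{remark}

\subsection{Related work and the novelty}
The closest result is \cite[Theorem 1.2]{CXZZ}. Under $(\mathbf H^\gamma)$ and \eqref{dis}, it bounds $\cW_{\bd_\gamma}(\mu,\mu_\eta)$ by a constant times
\[
\eta^{\gamma\wedge(2\alpha-1-\eps)}\quad\text{if }\alpha\in(\tfrac12,1],\qquad\qquad\eta^{\gamma/\alpha}\quad\text{if }\alpha\in(1,2).
\]
The range $\alpha\le1/2$ and the question of sharpness are left open in \cite[Remark 1.3]{CXZZ}. Theorem \ref{main} uses the same hypotheses, covers all $\alpha$, and gives a strictly better bound for every $(\alpha,\gamma)$. For example, when $\alpha=0.6$ and $\gamma=1$, the exponent rises from $0.2-\eps$ to $0.6$.

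Under \eqref{mon} and for $\alpha>1$, the $\cW_1$-rate $\eta^{1/\alpha}$ for Lipschitz coefficients is \cite[Theorem 1.1]{CXZZ}. Chen, Deng, Schilling and Xu \cite{CDSX23} obtained $\eta^{1-\eps}$ for additive noise and a twice differentiable drift; see \cite{CJXX} for decreasing steps. Theorem \ref{w1} replaces both rates by $\eta$ under weaker assumptions.

On finite time intervals, for additive noise with $\alpha>1$ and a bounded $\gamma$-H\"older drift, Fitoussi and Menozzi \cite{FM} proved the order $(\alpha+\gamma-1)/\alpha$ for densities. Jourdain and Menozzi \cite{JM} raised it to $1-(1-2\gamma)_+/\alpha$, with a logarithm at $\gamma=1/2$, for test functions as regular as the drift. The principle that regularity of the law and of the test function improves the weak rate is already in these works. They do not treat multiplicative noise or $\alpha\le1$.

Several of our tools have known origins. The reduction to \eqref{Lam} follows \cite{CXZZ}, as does the observation that $f$ grows only logarithmically. Section \ref{s2} is a weighted version of the Littlewood--Paley approach to Schauder estimates in \cite{HWZ20,HWW}, with coefficients frozen along the flow as in \cite{CMP20}; see \cite{LZ} for recent progress on such estimates. Besov regularity of the laws of stable SDEs was studied in \cite{DF13}, and freezing along a backward flow is used in the parametrix constructions of \cite{Ku19,MZ22}.

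To our knowledge, the following two points are new.
\begin{itemize}
\item \emph{Weighted regularity of $\mu_\eta$, uniformly in $\eta$} (Proposition \ref{reg}), and the resulting bound on \eqref{Lam} (Proposition \ref{key}). For $\alpha<1$ a drift step is much longer than the noise scale $\eta^{1/\alpha}$, and $x\mapsto x+\eta b(x)$ need not be injective. We follow the backward orbits of a mollified version of this map.
\item \emph{The obstruction for $\alpha<1$.} If $b$ oscillates with a period equal to one drift step, the scheme keeps seeing the same phase, whereas the SDE averages over it. Such step-size resonances are familiar in deterministic integration \cite[Chapter XIII]{HLW06}. Here a resonance at distance $R$ from the origin causes an error of at least $cR^{-\alpha}(\eta R)^{\delta+\theta}$. The choices $R\asymp1$ and $R\asymp1/\eta$ give the exponents $\delta+\theta$ and $\alpha$.
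\end{itemize}

\subsection{Organization and notations}
Section \ref{s2} treats the Stein/Poisson equation, and Section \ref{s3} the regularity of $\mu_\eta$. Theorems \ref{main}--\ref{w1} are proved in Section \ref{s4}. Appendix \ref{sA} contains tail estimates and the reduction to smooth coefficients. Appendix \ref{sB} proves Theorem \ref{low}.

\medskip\noindent\textbf{Notations.}
Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\Theta$ and on the exponents fixed in the statement at hand. We always assume $(\mathbf H^\gamma)$, \eqref{dis} and $0<s\le\eta<\eta_0$. Note that \eqref{mon} implies \eqref{dis} with other constants. The number $\eta_0=\eta_0(\Theta)<1/\e$ is small; in particular $\eta_0|b(x)|\le\jp x/4$.

The density of $L_s$ is comparable to $s(s^{1/\alpha}+|z|)^{-d-\alpha}$ \cite{BG60}. Hence $\sigma(x)L_s$ has a density bounded by $Cs|z|^{-d-\alpha}$, and $\PP(|L_s|>r)\lesssim sr^{-\alpha}$. Also, by scaling and It\^o's formula, for $\phi\in C^2_b$, $\phi_R:=\phi(\cdot/R)$ and $\|A\|\le\kappa_0$,
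\begin{equation}\label{scal}
\|\sL^{(\alpha)}_A\phi_R\|_\infty+s^{-1}\|\E\phi_R(\cdot+AL_s)-\phi_R\|_\infty\lesssim\|\phi\|_{C^2_b}R^{-\alpha}.
\end{equation}

\section{Solvability of nonlocal Stein/Poisson equations}\label{s2}

\subsection{Weights and dyadic blocks}
Fix a radial $\varphi\in C_c^\infty(\R^d)$ that equals $1$ for $|\zeta|\le1$ and $0$ for $|\zeta|\ge2$. Let $S_j$ be the Fourier multiplier with symbol $\varphi(2^{-j}\zeta)$, and set
\[
\Delta_{-1}:=0,\quad\Delta_0:=S_0,\quad\Delta_j:=S_j-S_{j-1}\ (j\ge1),\quad\tD_j:=\Delta_{j-1}+\Delta_j+\Delta_{j+1}.
\]
Then $\tD_j\Delta_j=\Delta_j$, and all these operators have even Schwartz kernels.

A \emph{weight} is a positive continuous function $w$ such that
\[
w(y)\le C_w\,w(x)\big(\jp x/\jp y+\jp y/\jp x\big)^2,\qquad x,y\in\R^d .
\]
Constants may depend on $C_w$. Every weight satisfies $w(x+v)\lesssim w(x)\jp v^2$, and therefore
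\begin{equation}\label{Gw}
G_j*w\lesssim w,\qquad\text{where }G_j(x):=2^{jd}(1+2^j|x|)^{-d-3},\quad j\ge0 .
\end{equation}
For $\vartheta\in[0,1]$ and $j\ge0$, define
\begin{gather*}
\ell(x):=\log(\e+|x|),\qquad h(x):=1\wedge\eta\jp x,\qquad w_\vartheta:=\ell h^{-\vartheta},\\
m_j(x):=1\wedge\big(\eta2^{j\alpha}+\eta2^j\jp x\big).
\end{gather*}
The functions $\ell$, $1/h$, $w_\vartheta$, $m_j$ and $\ell m_j$ are weights with $C_w$ bounded by an absolute constant. Note also that $\ell(x+v)\lesssim\ell(x)\ell(v)$.

Next we separate the coefficients of $\sL$ from the derivatives. Let $\Omega$ be the disjoint union of $\{1,\dots,d\}$ and $\mathbb S^{d-1}$, equipped with counting and surface measure. For $\omega\in\{1,\dots,d\}$, put $a_\omega:=b_\omega$ and $D_\omega:=\partial_\omega$. For $\omega\in\mathbb S^{d-1}$, put
\[
a_\omega(x):=\frac{|\sigma(x)^{-1}\omega|^{-d-\alpha}}{|\det\sigma(x)|},\qquad
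D_\omega f(y):=\int_0^\infty\frac{f(y+r\omega)+f(y-r\omega)-2f(y)}{2r^{1+\alpha}}\dif r .
\]
A change of variables gives
\begin{equation}\label{sep}
\sL_xf(y)=\int_\Omega a_\omega(x)D_\omega f(y)\,\dif\omega,\qquad|a_\omega(x)-a_\omega(y)|\lesssim|x-y|^\gamma+|x-y| .
\end{equation}
For $\omega\in\mathbb S^{d-1}$ the functions $a_\omega$ are also uniformly bounded.

\begin{lemma}\label{bern}
Let $w=w_\vartheta$ with $\vartheta\in[0,1]$. For every unit vector $\omega$,
\begin{equation}\label{line}
\int_1^\infty w(x+r\omega)\,r^{-1-\alpha}\dif r\lesssim w(x).
\end{equation}
If $|\Delta_jf|\le w$, then $|\nabla^kD_\omega\Delta_jf|\lesssim2^{j(k+\bar\alpha)}w$ for $k=0,1$ and all $\omega\in\Omega$.
\end{lemma}

\begin{proof}
For those $r$ with $\jp{x+r\omega}\ge\jp x/2$ we have $w(x+r\omega)\lesssim w(x)\log(\e+r)$. For the remaining $r$ we have $r\ge\jp x/2$ and $w(x+r\omega)\le w(x)\jp x/\jp{x+r\omega}$. The integral of $\jp{x+r\omega}^{-1}$ over these $r$ is $O(\ell(x))$, so they contribute $O(w(x)\jp x^{-\alpha}\ell(x))$. This proves \eqref{line}.

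The identity $\Delta_j=\tD_j\Delta_j$ gives $|\nabla^n\Delta_jf|\lesssim2^{jn}w$ for $n\le3$, which settles the case $D_\omega=\partial_\omega$. For $\omega\in\mathbb S^{d-1}$, bound the second difference by Taylor's formula when $r\le2^{-j}$, and term by term when $r>2^{-j}$, using \eqref{line} for $r>1$. The result is $O(2^{j(k+\alpha)}w)$.
\end{proof}

Let $\mathbb A$ be the compact set of matrices $A$ with $\kappa_0^{-1}|v|\le|Av|\le\kappa_0|v|$ for all $v$. Put $\psi_A(\zeta):=c_*|A^{\mathsf T}\zeta|^\alpha$, which is the symbol of $-\sL^{(\alpha)}_A$. Let $\Psi$ be the set of averages of the $\psi_A$ with respect to probability measures on $\mathbb A$. On the annulus $\mathcal C:=\{1/4\le|\zeta|\le4\}$ we have, for some $c_0=c_0(\Theta)>0$, all $\psi\in\Psi$ and all $A,B\in\mathbb A$,
\begin{equation}\label{symb}
\psi\ge3c_0,\qquad\|\psi\|_{C^{d+4}(\mathcal C)}\lesssim1,\qquad\|\psi_A-\psi_B\|_{C^{d+4}(\mathcal C)}\lesssim\|A-B\| .
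\end{equation}

\begin{lemma}\label{ker}
Let $q$ be smooth and supported in $\mathcal C$, and let $j\ge0$, $t\ge0$, $\psi\in\Psi$. The function $K$ defined by
\begin{equation}\label{K}
\widehat K(\zeta)=q(2^{-j}\zeta)\e^{-t\psi(\zeta)}
\end{equation}
satisfies
\[
(1+2^j|x|)\big(|K(x)|+2^{-j}|\nabla K(x)|\big)\lesssim\|q\|_{C^{d+4}}\,\e^{-2c_0t2^{j\alpha}}G_j(x).
\]
\end{lemma}

\begin{proof}
By homogeneity of $\psi$ we may take $j=0$. By \eqref{symb}, the $C^{d+4}$ norms of $q\e^{-t\psi}$ and $\zeta q\e^{-t\psi}$ are $O(\|q\|_{C^{d+4}}(1+t)^{d+4}\e^{-3c_0t})$. Now integrate by parts $d+4$ times in the inversion formula.
\end{proof}

\subsection{A weighted Schauder estimate}
We call $b,\sigma$ \emph{regular} if they are smooth with bounded derivatives of every positive order. In the rest of this section they are assumed regular. No constant will depend on the size of these derivatives.

\begin{lemma}\label{sch}
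Let $\theta\in[0,\gamma]$ and $w=w_\vartheta$ with $\vartheta\in[0,1]$. Suppose that $f\in C_b^\infty$ satisfies
\begin{equation}\label{inc}
|f(x+v)-f(x)|\le\ell(x)\jp v^p,\qquad x,v\in\R^d,
\end{equation}
and that $|\Delta_j\sL f|\le2^{-j\theta}w$ for $j\ge1$. Then, for $k=0,1$ and $\omega\in\Omega$,
\begin{equation}\label{schb}
\begin{aligned}
|\Delta_jf|&\lesssim2^{-j(\alpha+\theta)}w,&&j\ge1,\\
|\nabla^kD_\omega\Delta_jf|&\lesssim2^{j(k+\bar\alpha-\alpha-\theta)}w,&&j\ge0 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Put $M_0:=1$ and $M_j:=2^{j(\alpha+\theta)}\|\Delta_jf/w\|_\infty$ for $j\ge1$. Since $f\in C_b^\infty$ and $w\ge1$, the number $M:=\sup_jM_j$ is finite.

The kernels of $\Delta_j$ for $j\ge1$, and of $\nabla^n\Delta_0$ for $n\ge1$, have mean zero. So \eqref{inc} gives $M_j\lesssim2^{j(\alpha+\theta)}$ and $|\nabla^n\Delta_0f|\lesssim\ell$ for $1\le n\le3$. Moreover $\Delta_0f$ satisfies \eqref{inc} up to a constant, and $p<\alpha$, so $|\nabla^kD_\omega\Delta_0f|\lesssim\ell$. Together with Lemma \ref{bern}, this yields
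\begin{equation}\label{Mi}
|\nabla^kD_\omega\Delta_if|\lesssim2^{i(k+\bar\alpha-\alpha-\theta)}M_i\,w,\qquad i\ge0 .
\end{equation}
It remains to show that $M\lesssim1$.

Fix $j\ge2$ and $z\in\R^d$. Let $\dot z_t=b(z_t)$ with $z_0=z$. Let $K_t$ be the kernel whose Fourier transform is the symbol of $\Delta_j$ multiplied by $\exp(-\int_0^t\psi_{\sigma(z_r)}\dif r)$. It has the form \eqref{K}. The function $t\mapsto(K_t*f)(z_t)$ has derivative $(K_t*\sL_{z_t}f)(z_t)$ and tends to $0$ as $t\to\infty$. By \eqref{sep},
\begin{equation}\label{duh}
\Delta_jf(z)=-\int_0^\infty(K_t*\sL f)(z_t)\,\dif t+\int_0^\infty\!\!\int_\Omega\int_{\R^d}U(x)D_\omega f(x)\,\dif x\,\dif\omega\,\dif t,
\end{equation}
where $U(x)=U_{t,\omega}(x):=K_t(z_t-x)(a_\omega(x)-a_\omega(z_t))$.

Write $E_t:=\e^{-2c_0t2^{j\alpha}}$. Since $K_t*\sL f=K_t*\tD_j\sL f$, Lemma \ref{ker} and \eqref{Gw} give
\[
|(K_t*\sL f)(z_t)|\lesssim2^{-j\theta}E_t\,w(z_t).
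\]
Next, $|a_\omega(x)-a_\omega(z_t)|\lesssim2^{-j\gamma}(1+2^j|x-z_t|)$. Hence, for $|v|\le2^{-j}$,
\[
|U(x)|\lesssim2^{-j\gamma}E_tG_j(x-z_t),\qquad|U(x+v)-U(x)|\lesssim|v|^\gamma E_tG_j(x-z_t).
\]
Using the first bound when $|v|>2^{-j}$, we get, for all $v$,
\[
\|w(U(\cdot+v)-U)\|_1\lesssim|v|^\gamma\jp v^2E_t\,w(z_t).
\]
For $i>j$ the kernel of $\tD_i$ has mean zero and we apply this estimate. For $i\le j$ we apply the bound on $|U|$. In both cases,
\[
\|w\tD_iU\|_1\lesssim2^{-\gamma(i\vee j)}E_t\,w(z_t).
\]
Now $\int UD_\omega f=\sum_i\int\tD_iU\,D_\omega\Delta_if$. Since $\gamma(i\vee j)\ge\theta j+(\gamma-\theta)i$ and $\delta=\gamma+\alpha-\bar\alpha$, estimate \eqref{Mi} gives
\[
\Big|\int UD_\omega f\Big|\lesssim2^{-j\theta}E_t\,w(z_t)\sum_{i\ge0}2^{-i\delta}M_i .
\]
The linear growth of $b$ gives $w(z_t)\lesssim\e^{Ct}w(z)$. Thus $\int_0^\infty E_tw(z_t)\dif t\lesssim2^{-j\alpha}w(z)$ for $j\ge j_0(\Theta)$, and \eqref{duh} yields
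\[
M_j\lesssim1+\sum_{i\ge0}2^{-i\delta}M_i,\qquad j\ge j_0 .
\]
Therefore $M\le C2^{n(\alpha+\theta)}+C2^{-n\delta}M+Cn2^{n(\alpha+\theta)}$ for every $n\ge j_0$. Choosing $n$ with $C2^{-n\delta}\le1/2$ completes the proof.
\end{proof}

\subsection{The Stein/Poisson equation}

\begin{theorem}\label{poi}
Let $b,\sigma$ be regular and $g\in C_b^\infty$. Then $f:=\int_0^\infty P_t\bar g\,\dif t$ satisfies $|f|\lesssim\|g\|_\infty\ell$, belongs to $C^\beta_{\rm loc}$ for every $\beta<\alpha+\gamma$, and solves \eqref{stein}. Suppose in addition that one of the following holds:
\begin{enumerate}
\item[(a)] $\|g\|_\infty\le1$;
\item[(b)] $\alpha>1$, \eqref{mon} holds, and $\|\nabla g\|_\infty\le1$.
\end{enumerate}
If $\theta\in[0,\gamma]$, $w=w_\vartheta$ with $\vartheta\in[0,1]$, and $|\Delta_jg|\le2^{-j\theta}w$ for $j\ge1$, then \eqref{schb} holds.
\end{theorem}

\begin{proof}
Put $f_T:=\int_0^TP_t\bar g\,\dif t$. By Lemma \ref{smooth}, $f_T\in C_b^\infty$ and $\sL f_T=P_T\bar g-\bar g$. As in \cite{CXZZ}, we use
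\begin{equation}\label{logint}
\int_0^\infty1\wedge(\e^{-\lambda_0t}\jp x^p)\,\dif t\lesssim\ell(x).
\end{equation}
With \eqref{erg}, this gives $|f_T|\lesssim\|g\|_\infty\ell$ and $f_T\to f$ pointwise. In case (a), \eqref{inc} follows for $f_T$, up to a constant independent of $T$.

In case (b), let $V_t$ be the difference of the solutions started at $x+v$ and at $x$ and driven by the same noise. Since $\alpha>1$, the function $\sL^{(\alpha)}_A\jp\cdot$ is bounded uniformly in $\|A\|\le2\kappa_0$. It\^o's formula and \eqref{mon} give $\E\jp{V_t}\le\e^{-\kappa_1t}\jp v+C$. Combining this with \eqref{erg}, applied to $g-g(0)$, we get
\[
|P_tg(x+v)-P_tg(x)|\lesssim\jp v\big(1\wedge\e^{-\lambda_0t}\jp x\big).
\]
By \eqref{logint}, $f_T$ again satisfies \eqref{inc} up to a constant.

By \eqref{hk} and \eqref{erg}, for $T\ge1$,
\[
|\nabla P_T\bar g(x)|\lesssim P_1|P_{T-1}\bar g|(x)\lesssim\|g\|_\infty\big(1\wedge\e^{-\lambda_0T}\jp x^p\big).
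\]
For all large $T$, depending on $g$, this implies $|\nabla P_T\bar g|\le\ell$, and so $|\Delta_jP_T\bar g|\lesssim2^{-j}\ell$ for $j\ge1$. Lemma \ref{sch} now gives \eqref{schb} for $f_T$. Dominated convergence carries it over to $f$.

Finally, every $g\in C_b^\infty$ is a multiple of a function satisfying (a) and the block condition with $\theta=\gamma$ and $w=\ell$. This gives the local regularity of $f$. It also gives the summable bound $|D_\omega\Delta_jf_T|\le C_g2^{-j\delta}\ell$, uniformly in large $T$. Hence $\sL f_T\to\sL f$ pointwise, and \eqref{stein} follows.
\end{proof}

\section{Regularity of the invariant measure of the EM scheme}\label{s3}

In this section the coefficients need not be regular. By Lemma \ref{tail}, both $\nu=\mu$ and $\nu=\mu_\eta$ satisfy $\nu(|x|\ge R)\lesssim R^{-\alpha}$. Summing over dyadic shells gives
\[
\nu\big(\ell\cdot(1\wedge t\jp\cdot)\big)\lesssim\sum_{n\ge0}(n+1)2^{-n\alpha}(1\wedge t2^n)\lesssim t^{\alpha\wedge1}\log^\iota(\e/t),\qquad t\in(0,1].
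\]
Thus $\nu(\ell m_j)\lesssim1$ for all $j$. If $\alpha>1$, then $\nu(\ell m_j)\lesssim\eta2^{j\alpha}$. If $\alpha\le1$ and $t:=\eta2^j\le1$, then $\nu(\ell m_j)\lesssim t^\alpha\log^\iota(\e/t)$. Splitting the following sum at $2^j=\eta^{-1/\bar\alpha}$, we find
\begin{equation}\label{sum}
\sum_{j\ge0}2^{-j\lambda}\nu(\ell m_j)\lesssim\cR_\eta(\lambda),\qquad\lambda>0 .
\end{equation}

\subsection{A one-step estimate}
Fix $j\ge2$ and $s\in(0,\eta]$, and put
\[
\tau:=s2^{j\alpha},\qquad r:=2^{-j}\vee s^{1/\alpha},\qquad\eps:=sr^{\gamma-1}.
\]
Since $\delta\le\alpha+\gamma-1$, the two lower bounds on $r$ give
\begin{equation}\label{eps}
\eps\le\tau2^{-j\delta},\qquad\eps\le\eta_0^{\delta/\alpha}.
\end{equation}
Let $b_r$ be the convolution of $b$ with a standard mollifier of radius $r$. Then $\|b-b_r\|_\infty\lesssim r^\gamma$ and $\|\nabla b_r\|_\infty\lesssim r^{\gamma-1}$. For small $\eta_0$, the map
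\[
\Phi(x):=x+sb_r(x)
\]
is therefore a diffeomorphism of $\R^d$, with
\begin{equation}\label{Phi}
|\det\nabla\Phi-1|\lesssim\eps,\qquad\e^{-Cs}\jp x\le\jp{\Phi(x)}\le\e^{Cs}\jp x .
\end{equation}
For $K$ as in \eqref{K} and $A\in\mathbb A$, put $K^A(x):=\E K(x+AL_s)$. Its Fourier transform is $\widehat K\e^{-s\psi_A}$. This is again of the form \eqref{K}, with $t+s$ in place of $t$.

\begin{lemma}\label{step}
Let $K$ be as in \eqref{K}, where $q(2^{-j}\cdot)$ is the symbol of $\Delta_j$ or of $\tD_j$. For all $x,z\in\R^d$,
\[
\big|T_s[K(\cdot-\Phi(z))](x)-K^{\sigma(z)}(x-z)\big|\lesssim2^{-j\delta}\tau\,\e^{-c_0(t+s)2^{j\alpha}}G_j(x-z).
\]
\end{lemma}

\begin{proof}
Put $y:=x-z$, $v:=s(b(x)-b_r(z))$ and $E:=\e^{-2c_0(t+s)2^{j\alpha}}$. Then
\[
T_s[K(\cdot-\Phi(z))](x)=K^{\sigma(x)}(y+v),\qquad|v|\le C\eps(r+|y|)\le\tfrac12(r+|y|).
\]
Let $N:=2^jr=1\vee\tau^{1/\alpha}$. For $u\in[0,1]$ we have
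\[
2^j|v|\lesssim\eps N(1+2^j|y|),\qquad1+2^j|y|\lesssim N(1+2^j|y+uv|).
\]
The gradient bound of Lemma \ref{ker} therefore gives
\[
|K^{\sigma(x)}(y+v)-K^{\sigma(x)}(y)|\lesssim\eps N^{d+5}E\,G_j(y).
\]
This has the required size by \eqref{eps}, because $N^{d+5}\e^{-c_0\tau}\lesssim1$.

For $A,B\in\mathbb A$, the Fourier transform of $K^A-K^B$ is
\[
\tau\int_0^1\big[q\,(\psi_B-\psi_A)\big](2^{-j}\zeta)\,\e^{-t\psi(\zeta)-s(u\psi_A+(1-u)\psi_B)(\zeta)}\dif u .
\]
By \eqref{symb} and Lemma \ref{ker},
\[
|K^{\sigma(x)}(y)-K^{\sigma(z)}(y)|\lesssim\frac{\tau|y|^\gamma E\,G_j(y)}{1+2^j|y|}\le\tau2^{-j\gamma}E\,G_j(y).
\]
Since $\delta\le\gamma$, the lemma follows.
\end{proof}

\subsection{Weighted Besov regularity}
The measures $\mu$ and $\mu_\eta$ have densities, because their transition kernels do. We denote the densities by $\rho$ and $\rho_\eta$.

\begin{proposition}\label{reg}
For every weight $w$ and every $j\ge0$,
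\begin{equation}\label{reg1}
\|w\Delta_j\rho_\eta\|_1\lesssim2^{-j\delta}\mu_\eta(w).
\end{equation}
More generally, let $w$, $w'$ and $ww'$ be weights, and let $\beta\in(0,\delta]$. If $|H|\le w'$ and $|H(x+v)-H(x)|\le w'(x)|v|^\beta$ for $|v|\le1$, then
\begin{equation}\label{reg2}
\|w\Delta_j(H\rho_\eta)\|_1\lesssim2^{-j\beta}\mu_\eta(ww').
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{Gw}, it suffices to prove \eqref{reg1} for $j\ge j_0$, with $j_0=j_0(\Theta)\ge2$ large. Take $s=\eta$ and fix $z\in\R^d$. Put $z_n:=\Phi^{-n}(z)$. Let $K_0$ be the kernel of $\Delta_j$, and define
\[
K_n:=K_{n-1}^{\sigma(z_n)},\qquad u_n:=K_n(\cdot-z_n).
\]
Each $K_n$ has the form \eqref{K} with $t=n\eta$. Since $z_{n-1}=\Phi(z_n)$, Lemma \ref{step} gives
\[
|T_\eta u_{n-1}-u_n|\lesssim2^{-j\delta}\tau\e^{-c_0n\tau}G_j(\cdot-z_n).
\]
We have $\mu_\eta(u_0)=\Delta_j\rho_\eta(z)$ and $\|u_n\|_\infty\to0$. By invariance, $\mu_\eta(u_{n-1})=\mu_\eta(T_\eta u_{n-1})$. Telescoping yields
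\[
|\Delta_j\rho_\eta(z)|\lesssim2^{-j\delta}\sum_{n\ge1}\tau\e^{-c_0n\tau}(G_j*\rho_\eta)(\Phi^{-n}(z)).
\]
Multiply by $w(z)$, integrate, and substitute $z=\Phi^n(y)$ in the $n$-th term. By \eqref{eps}, \eqref{Phi} and $\eta=\tau2^{-j\alpha}\le\tau2^{-j\delta}$,
\[
w(\Phi^n(y))\,|\det\nabla\Phi^n(y)|\lesssim\exp(Cn\tau2^{-j\delta})\,w(y)\le\e^{c_0n\tau/2}w(y),\qquad j\ge j_0 .
\]
Since $\sum_{n\ge1}\tau\e^{-c_0n\tau/2}\le2/c_0$, estimate \eqref{reg1} follows from \eqref{Gw}.

For \eqref{reg2}, let $k_j$ be the kernel of $\Delta_j$ and write
\[
\Delta_j(H\rho_\eta)(z)=H(z)\Delta_j\rho_\eta(z)+\int k_j(z-x)(H(x)-H(z))\rho_\eta(x)\dif x .
\]
The first term is controlled by \eqref{reg1} with the weight $ww'$. For the second, use
\[
w(x+v)|H(x+v)-H(x)|\lesssim(ww')(x)|v|^\beta\jp v^4,\qquad v\in\R^d,
\]
together with $\int|k_j(v)||v|^\beta\jp v^4\dif v\lesssim2^{-j\beta}$.
\end{proof}

\subsection{The cancellation estimate}
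We now show that the exponents of $a$ and $H$ add in \eqref{Lam}.

\begin{proposition}\label{key}
Let $\beta_1\in[0,1]$ and $\beta_2\in(0,\delta]$. Let $a$ be continuous with $|a(x)-a(y)|\le\bd_{\beta_1}(x,y)$. Let $|H|\le\ell$ and $|H(x+v)-H(x)|\le\ell(x)|v|^{\beta_2}$ for $|v|\le1$. Then
\[
|\Lambda_s(a,H)|\lesssim\cR_\eta(\beta_1+\beta_2).
\]
If $\alpha>1$, the bound on $a$ can be weakened to $|a(x)-a(y)|\le|x-y|^{\beta_1}+|x-y|$.
\end{proposition}

\begin{proof}
Put $u:=H\rho_\eta$ and $\lambda:=\beta_1+\beta_2$. Then $\Lambda_s(a,H)=I_1+I_2$, where
\[
I_1:=\E\big[(a(Z_s)-a(\xi))(H(Z_s)-H(\xi))\big],\qquad I_2:=\int u\,(T_sa-a).
\]

\emph{Estimate of $I_1$.} Condition on $\xi=x$, and put $V:=|Z^x_s-x|\le s|b(x)|+\kappa_0|L_s|$. Then $\PP(V>2^{-j})\lesssim m_j(x)$. Hence the event $\{V\le1\}$ contributes at most
\[
C\ell(x)\E[V^\lambda;V\le1]\lesssim\sum_{j\ge0}2^{-j\lambda}\ell(x)m_j(x).
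\]
On $\{V>1\}$ we use $|H(Z^x_s)-H(x)|\lesssim\ell(x)\ell(L_s)$. With $F:=\{2\kappa_0|L_s|>1\}$, we have
\[
\one_{V>1}\lesssim m_0(x)+\one_F,\qquad V\one_{V>1}\lesssim\eta\jp x+|L_s|\one_F .
\]
Also $\E\ell(L_s)\lesssim1$ and $\E[\ell(L_s);F]\lesssim\eta$. So this event contributes $O(\ell(x)m_0(x))$ when $a$ is bounded. In the weaker case $\alpha>1$ we have $\E[|L_s|\ell(L_s);F]\lesssim\eta$. The contribution is then $O(\eta\jp x\ell(x))$, whose $\mu_\eta$-integral is $O(\eta)$. By \eqref{sum}, $|I_1|\lesssim\cR_\eta(\lambda)$.

\emph{Estimate of $I_2$.} Put $a_j:=\Delta_ja$. Then $\|a_j\|_\infty\lesssim2^{-j\beta_1}$ for $j\ge1$, and $a-S_na\to0$ boundedly and pointwise. By \eqref{sum}, it suffices to prove
\begin{equation}\label{blk}
\Big|\int u\,(T_sa_j-a_j)\Big|\lesssim2^{-j\lambda}\mu_\eta(\ell m_j),\qquad j\ge0 .
\end{equation}
For $j\le2$, the functions $\nabla a_j$ and $\sL^{(\alpha)}_Aa_j$ are bounded. Thus $|T_sa_j-a_j|\lesssim\eta\jp\cdot$, which suffices if $\alpha>1$. If $a$ has oscillation at most $1$, this improves to $|T_sa_j-a_j|\lesssim m_0$, which suffices for every $\alpha$.

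Let $j\ge3$, and let $K$ be the kernel of $\tD_j$. Then
\[
a_j(x)=\int K(x-\Phi(z))\,a_j(\Phi(z))\det\nabla\Phi(z)\,\dif z .
\]
Apply $T_s$ and Lemma \ref{step} with $t=0$. Then replace $\det\nabla\Phi$ by $1$, using \eqref{eps}, \eqref{Phi} and $|K^A|\lesssim\e^{-c_0\tau}G_j$. Since $\tau\e^{-c_0\tau}\lesssim1\wedge\tau$, we obtain
\[
T_sa_j(x)=\int K^{\sigma(z)}(x-z)\,a_j(\Phi(z))\,\dif z+O\big(2^{-j\delta}(1\wedge\tau)\|a_j\|_\infty\big).
\]
The kernels are even, and $\int ua_j=\int\tD_ju\,a_j$. Therefore
\begin{align*}
\int u\,(T_sa_j-a_j)={}&\int\big((K^{\sigma(z)}-K)*u\big)(z)\,a_j(\Phi(z))\,\dif z\\
&+\int\tD_ju(z)\big(a_j(\Phi(z))-a_j(z)\big)\dif z\\
&+O\big(2^{-j\delta}(1\wedge\tau)\|a_j\|_\infty\|u\|_1\big).
\end{align*}
From $\e^{-s\psi_A}-1=-\int_0^s\psi_A\e^{-t\psi_A}\dif t$ and Lemma \ref{ker}, we have $|K^A-K|\lesssim(1\wedge\tau)G_j$ uniformly in $A$. By its Fourier support, $K^A-K$ acts only on the blocks $\Delta_iu$ with $|i-j|\le2$. Moreover, $\|\nabla a_j\|_\infty\lesssim2^j\|a_j\|_\infty$ gives
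\[
|a_j(\Phi(z))-a_j(z)|\lesssim m_j(z)\|a_j\|_\infty .
\]
As $1\wedge\tau\le m_j$ everywhere, we conclude that
\[
\Big|\int u\,(T_sa_j-a_j)\Big|\lesssim2^{-j\beta_1}\Big(\sum_{|i-j|\le2}\|m_j\Delta_iu\|_1+2^{-j\delta}\|m_ju\|_1\Big).
\]
Now \eqref{blk} follows from \eqref{reg2} with $w=m_j$ and $w'=\ell$.
\end{proof}

\section{Proof of main results}\label{s4}

By Lemma \ref{approx}, we may assume that $b,\sigma$ are regular. For $\alpha\le1$ the noise has no first moment, and we localize at distance $1/\eta$. The next lemma controls the large displacements that remain.

\begin{lemma}\label{big}
Let $\alpha\le1$ and $R=1/\eta$. Then
\begin{equation}\label{big1}
\E\big[|Z_s-\xi|;\,|Z_s|\le2R\big]\lesssim\eta^\alpha|\log\eta|^{\iota-1}.
\end{equation}
If $\alpha<1$ and $W:=w_{1-\alpha}=\ell h^{\alpha-1}$, then
\begin{equation}\label{big2}
\E\big[(|Z_s-\xi|^\gamma+|Z_s-\xi|)W(Z_s);\,|Z_s|\le2R\big]\lesssim\cR_\eta(\delta).
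\end{equation}
\end{lemma}

\begin{proof}
Condition on $\xi=x$. Write $Z_s=x'+Y$ with $x':=x+sb(x)$ and $Y:=\sigma(x)L_s$. Note that $\jp{x'}\asymp\jp x$.

First let $|x|>8R$. On $\{|Z_s|\le2R\}$ we have $|Y|\ge|x|/4$ and $|Z_s-x|\lesssim|x|$. So the density of $Z_s$ on this ball is $O(\eta|x|^{-d-\alpha})$. The conditional expectation in \eqref{big1} is therefore $O(\eta R^{1-\alpha})=O(\eta^\alpha)$. The one in \eqref{big2} is $O(\eta^\alpha\log R)$, since $\int_{|z|\le2R}W\lesssim R^d\log R$.

Now let $|x|\le8R$. Then $|x'-x|\lesssim\eta\jp x\asymp h(x)$, and $|Y|\lesssim R$ on $\{|Z_s|\le2R\}$. These $x$ contribute to \eqref{big1} at most a constant times
\[
\mu_\eta(h)+\E(|L_s|\wedge R)\lesssim\sum_{n\ge0}2^{-n\alpha}(1\wedge\eta2^n)+\int_0^R(1\wedge\eta t^{-\alpha})\dif t\lesssim\eta^\alpha|\log\eta|^{\iota-1}.
\]
For \eqref{big2} we distinguish three events.
\begin{itemize}
\item On $\{|Y|\le1\}$ we have $W(Z_s)\lesssim W(x)$. Since $\alpha<1$,
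\[
\E(|Y|^\gamma\wedge1)\lesssim\int_0^1(\eta t^{-\alpha})^\gamma t^{\gamma-1}\dif t\lesssim\eta^\gamma\le h(x)^\gamma .
\]
The contribution is $O(W(x)h(x)^\gamma)=O(\ell(x)h(x)^\delta)$.
\item On $\{1<|Y|\le2\jp{x'}\}$ we have $|Z_s-x|\lesssim\jp x$. By \eqref{line}, the contribution is at most
\[
C\eta\jp x\int_{|y|>1}W(x'+y)|y|^{-d-\alpha}\dif y\lesssim h(x)W(x)\le\ell(x)h(x)^\delta .
\]
\item On $\{2\jp{x'}<|Y|\le CR\}$ we have $|Z_s-x|\lesssim|Y|\asymp\jp{Z_s}$. The contribution is at most
\[
C\eta\log R\int_{1<|y|\le CR}|y|(\eta|y|)^{\alpha-1}|y|^{-d-\alpha}\dif y\lesssim\eta^\alpha|\log\eta|^2\lesssim\cR_\eta(\delta).
\]
\end{itemize}
Finally, $h^\delta\lesssim\sum_j2^{-j\delta}m_j$, as one sees from the term with $2^{-j}\asymp h(x)$. So \eqref{sum} gives $\mu_\eta(\ell h^\delta)\lesssim\cR_\eta(\delta)$.
\end{proof}

Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$, and let $\chi_R:=\chi(\cdot/R)$. Put $\chi_*:=\chi_{1/\eta}$ if $\alpha\le1$, and $\chi_*:=1$ if $\alpha>1$.

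\begin{lemma}\label{dec}
Let $g\in C_b^\infty$, and let $f$ be as in Theorem \ref{poi}. Then
\begin{align*}
|\mu_\eta(g)-\mu(g)|\lesssim{}&\sup_{s\le\eta}|\Lambda_s(g,1)|+\sup_{s\le\eta,\ \omega\in\Omega}|\Lambda_s(a_\omega,\chi_*D_\omega f)|\\
&+\one_{\alpha\le1}\|g\|_\infty\,\eta^\alpha|\log\eta|^\iota .
\end{align*}
\end{lemma}

\begin{proof}
We may assume $\|g\|_\infty=1$. Let $R\ge\e$. By \eqref{stein} and \eqref{sep},
\begin{equation}\label{prod}
\sL_x(\chi_Rf)(y)=-\bar g(y)-\int_\Omega(a_\omega(y)-a_\omega(x))(\chi_RD_\omega f)(y)\,\dif\omega+\mathcal E(x,y),
\end{equation}
where
\begin{align*}
\mathcal E(x,y):={}&(1-\chi_R(y))\bar g(y)+f(y)\,b(x)\cdot\nabla\chi_R(y)+\Gamma_{\sigma(x)}(y),\\
\Gamma_A(y):={}&f(y)\sL^{(\alpha)}_A\chi_R(y)+\int\big(f(y+Az)-f(y)\big)\big(\chi_R(y+Az)-\chi_R(y)\big)\frac{\dif z}{|z|^{d+\alpha}} .
\end{align*}
Theorem \ref{poi} with $\theta=0$ gives $|f(y+v)-f(y)|\lesssim\ell(y)|v|^p$ for $|v|\le1$. For $|v|>1$ this increment is $O(\ell(y)\ell(v))$. Since $1+p>\alpha$, \eqref{scal} yields
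\begin{equation}\label{Gam}
|\Gamma_A(y)|\lesssim\ell(y)\Big(R^{-\alpha}+R^{-1}+\int_{|z|>1}\frac{\ell(z)(1\wedge|z|/R)}{|z|^{d+\alpha}}\dif z\Big)\lesssim\ell(y)\frac{\log^\iota R}{R^{\alpha\wedge1}} .
\end{equation}
We also have $\E\ell(Z_s)\lesssim1$ and $\PP(|Z_s|\ge R)\lesssim R^{-\alpha}$.

If $\alpha\le1$, take $R=1/\eta$. Then \eqref{big1} gives
\begin{align*}
\E|f(Z_s)b(\xi)\cdot\nabla\chi_R(Z_s)|&\lesssim\frac{\log R}R\,\E\big[R+|Z_s-\xi|;\,R\le|Z_s|\le2R\big]\\
&\lesssim\eta^\alpha|\log\eta| .
\end{align*}
Thus $\E|\mathcal E(\xi,Z_s)|\lesssim\eta^\alpha|\log\eta|^\iota$. If $\alpha>1$, then $\E[(\jp\xi+|Z_s|)\ell(Z_s)]\lesssim1$, so $\E|\mathcal E(\xi,Z_s)|\lesssim1/R$. In both cases every term of \eqref{prod} is integrable at $(x,y)=(\xi,Z_s)$, uniformly in $s$, because $|D_\omega f|\le C_g\ell$.

The function $\chi_Rf$ has compact support and is of class $C^\beta$ for some $\beta>\bar\alpha$. By mollification, It\^o's formula applies to it and gives
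\[
T_\eta(\chi_Rf)(x)-(\chi_Rf)(x)=\int_0^\eta\E\,\sL_x(\chi_Rf)(Z^x_s)\,\dif s .
\]
The left side has $\mu_\eta$-integral zero. Hence \eqref{prod} yields
\[
\mu_\eta(\bar g)=\frac1\eta\int_0^\eta\Big(-\Lambda_s(g,1)-\int_\Omega\Lambda_s(a_\omega,\chi_RD_\omega f)\,\dif\omega+\E\,\mathcal E(\xi,Z_s)\Big)\dif s .
\]
This proves the lemma for $\alpha\le1$. For $\alpha>1$, let $R\to\infty$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\theta=1$, then $\gamma=1$ and $\delta+\theta>\alpha$. A slight decrease of $\theta$ enlarges $\bd_\theta$ and leaves $\cR_\eta(\delta+\theta)$ unchanged. We may therefore assume $\theta<1$.

Let $g\in C_b^\infty$ satisfy $|g(x)-g(y)|\le\bd_\theta(x,y)$ and $g(0)=0$. Then $\|g\|_\infty\le1$ and $\|\Delta_jg\|_\infty\lesssim2^{-j\theta}$. Proposition \ref{key} with $(\beta_1,\beta_2)=(\theta,\delta)$ gives
\[
|\Lambda_s(g,1)|\lesssim\cR_\eta(\delta+\theta).
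\]
Put $\beta:=\theta+\alpha-\bar\alpha$. Then $0<\beta<1$, $\beta\le\delta$ and $\gamma+\beta=\delta+\theta$. By Theorem \ref{poi}, $|\nabla^kD_\omega\Delta_jf|\lesssim2^{j(k-\beta)}\ell$. Summing over $j$, we see that $H:=\chi_*D_\omega f$ satisfies
\[
|H|\lesssim\ell,\qquad|H(x+v)-H(x)|\lesssim\ell(x)|v|^\beta\quad\text{for }|v|\le1 .
\]
If $\alpha>1$ or $\omega\in\mathbb S^{d-1}$, Proposition \ref{key} with $(\beta_1,\beta_2)=(\gamma,\beta)$ gives
\[
|\Lambda_s(a_\omega,H)|\lesssim\cR_\eta(\delta+\theta).
\]
In the remaining case, $\alpha\le1$ and $a_\omega=b_\omega$. The function $b_\omega-\Delta_0b_\omega$ is bounded and $\gamma$-H\"older, so the same estimate applies to it. The function $\Delta_0b_\omega$ is Lipschitz, so \eqref{big1} gives
\[
|\Lambda_s(\Delta_0b_\omega,H)|\lesssim|\log\eta|\,\E\big[|Z_s-\xi|;\,|Z_s|\le2/\eta\big]\lesssim\eta^\alpha|\log\eta|^\iota\lesssim\cR_\eta(\delta+\theta).
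\]
Lemma \ref{dec} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tv}]
By Theorem \ref{main}, $\mu_{\eta'}\to\mu$ weakly as $\eta'\to0$. By Fatou's lemma, \eqref{reg1} holds for $(\mu,\rho)$ and every bounded weight. Hence \eqref{reg2} also holds for $(\mu,\rho)$ when $ww'$ is bounded. Let $g\in C_b^\infty$ with $\|g\|_\infty\le1$, and let $\nu$ denote either $\mu$ or $\mu_\eta$, with density $\rho_\nu$.

\emph{Case $\alpha\ge1$.} Here $\delta=\gamma<\alpha$. Fix $\theta\in(0,\gamma]$ with $\gamma+\theta<\alpha$, and choose $n$ with $2^{-n}\asymp\eta^{1/\alpha}$. By \eqref{reg1},
\[
|\nu(g-S_ng)|\le\sum_{j>n}\|\Delta_j\rho_\nu\|_1\lesssim\eta^{\gamma/\alpha}.
\]
Also $|S_ng(x)-S_ng(y)|\lesssim2^{n\theta}\bd_\theta(x,y)$. By Theorem \ref{main},
\[
|\mu_\eta(S_ng)-\mu(S_ng)|\lesssim2^{n\theta}\eta^{(\gamma+\theta)/\alpha}\lesssim\eta^{\gamma/\alpha}.
\]

\emph{Case $\alpha<1$.} We smooth $g$ at the position-dependent scale $h(x)$. Let $\phi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\phi_0:=1$ and $\phi_j(x):=\phi(2^j\eta\jp x)$ for $j\ge1$. Define the finite sum
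\[
\tilde g:=\sum_{j\ge0}\phi_j\Delta_jg=\sum_{j\ge0}(\phi_j-\phi_{j+1})S_jg\in C_b^\infty .
\]
We have $1-\phi_j\le m_j$ and $\|\nabla\phi_j\|_\infty\lesssim1\wedge\eta2^j\le m_j$. Apply \eqref{reg2} with $H=1-\phi_j$, $w=1$ and $w'=Cm_j$, and then \eqref{sum}. This gives
\begin{equation}\label{sm}
|\nu(g-\tilde g)|\le\sum_{j\ge1}\|\Delta_j((1-\phi_j)\rho_\nu)\|_1\lesssim\sum_{j\ge1}2^{-j\delta}\nu(m_j)\lesssim\cR_\eta(\delta).
\end{equation}

The second expression for $\tilde g$ is a convex combination, so $\|\tilde g\|_\infty\lesssim1$. The first gives $|\nabla\tilde g|\lesssim1/h$. Since $1/h$ is a weight,
\[
|\Delta_j\tilde g|\lesssim1\wedge(2^jh)^{-1}\le1\wedge(2^jh)^{-\gamma},\qquad j\ge1 .
\]
Let $f$ be the solution associated with $\tilde g$. Apply Theorem \ref{poi} once with $(\theta,w)=(0,\ell)$ and once with $(\theta,w)=(\gamma,w_\gamma)$. Since $0<1-\alpha<\gamma$,
\[
|D_\omega f|\lesssim\ell\sum_{j\ge0}2^{j(1-\alpha)}\big(1\wedge(2^jh)^{-\gamma}\big)\lesssim\ell h^{\alpha-1}.
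\]
By \eqref{sep} and \eqref{big2}, $|\Lambda_s(a_\omega,\chi_*D_\omega f)|\lesssim\cR_\eta(\delta)$. Proposition \ref{key} with $(\beta_1,\beta_2)=(0,\delta)$ gives $|\Lambda_s(\tilde g,1)|\lesssim\cR_\eta(\delta)$. Lemma \ref{dec} now yields $|\mu_\eta(\tilde g)-\mu(\tilde g)|\lesssim\cR_\eta(\delta)$. Together with \eqref{sm}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{w1}]
Let $g\in C_b^\infty$ with $\|\nabla g\|_\infty\le1$, so that $\|\Delta_jg\|_\infty\lesssim2^{-j}$ for $j\ge1$. Take $\theta=\gamma$ if $\gamma<1$, and $\theta=\alpha/2$ if $\gamma=1$. In both cases $\theta<1$, $\delta=\gamma$ and $\cR_\eta(\gamma+\theta)=\cR_\eta(2\gamma)$.

By case (b) of Theorem \ref{poi}, the function $H=D_\omega f$ satisfies the hypotheses of Proposition \ref{key} with $\beta_2=\theta$, up to a constant. The last assertion of that proposition bounds both $\Lambda_s(a_\omega,H)$ and $\Lambda_s(g,1)$ by $C\cR_\eta(\gamma+\theta)$. These constants do not depend on $\|g\|_\infty$, and neither does the bound in Lemma \ref{dec} when $\alpha>1$. The theorem follows.
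\end{proof}

\appendix

\section{Invariant measures and smooth approximation}\label{sA}

\begin{lemma}\label{tail}
For $\eta<\eta_0(\Theta)$, the scheme \eqref{em} has a unique invariant probability measure $\mu_\eta$. For all $R\ge1$,
\[
\mu(|x|\ge R)+\mu_\eta(|x|\ge R)\lesssim R^{-\alpha}.
\]
\end{lemma}

\begin{proof}
For small $\eta$, \eqref{dis} and the linear growth of $b$ give
\begin{equation}\label{contr}
|x+\eta b(x)|^2\le(1-\kappa_1\eta)|x|^2+C\eta .
\end{equation}
Since $\sL^{(\alpha)}_A\jp\cdot^p$ is bounded, it follows that $T_\eta\jp\cdot^p\le(1-c\eta)\jp\cdot^p+C\eta$. The chain is Feller and has a strictly positive transition density. Hence $\mu_\eta$ exists and is unique (cf.\ \cite[Lemma A.2]{CXZZ}).

Put $V(x):=|x|^2/(R^2+|x|^2)$ and $U(x):=R^2|x|^2/(R^2+|x|^2)^2$. By \eqref{dis} and \eqref{scal},
\[
\sL V\le-2\kappa_1U+CR^{-\alpha}.
\]
The function $t\mapsto t/(R^2+t)$ is increasing and concave. So \eqref{contr} and \eqref{scal} give
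\[
T_\eta V-V\le\eta(-\kappa_1U+CR^{-\alpha}).
\]
Both $V$ and $\sL V$ are bounded. Integrating against the respective invariant measures, we get $\mu(U)+\mu_\eta(U)\lesssim R^{-\alpha}$. Since $U\ge4/25$ on $\{R\le|x|\le2R\}$, the claim follows by summing over dyadic shells.
\end{proof}

\begin{lemma}\label{smooth}
Let $b,\sigma$ be regular and $g\in C_b^\infty$. Then $\sup_{t\le T}\|P_tg\|_{C^n_b}<\infty$ for all $n$ and $T$, and $\partial_tP_tg=\sL P_tg$.
\end{lemma}

\begin{proof}
Take an even cutoff $\chi$ as in Section \ref{s4}. Write $\sL=\sL^0+B$, where $\sL^0$ is the generator of \eqref{sde} with L\'evy measure $\chi(z)|z|^{-d-\alpha}\dif z$, and
\[
Bg(x):=\int(g(x+y)-g(x))k(x,y)\,\dif y,\qquad k(x,y):=\frac{1-\chi(\sigma(x)^{-1}y)}{|\det\sigma(x)|\,|\sigma(x)^{-1}y|^{d+\alpha}} .
\]
The equation with generator $\sL^0$ has regular coefficients and bounded jumps. Its solution and the derivatives of the solution in the starting point therefore have moments of all orders. So its semigroup satisfies $\|P^0_tg\|_{C^n_b}\le C_n\e^{C_nt}\|g\|_{C^n_b}$ and $\partial_tP^0_tg=\sL^0P^0_tg$.

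Since $|\nabla^n_xk(x,y)|\le C_n\jp y^{-d-\alpha}$, the operator $B$ is bounded on each $C^n_b$. Iterating Duhamel's formula
\[
P_tg=P^0_tg+\int_0^tP^0_{t-s}BP_sg\,\dif s
\]
gives a series that converges in $C^n_b$, locally uniformly in $t$. Differentiating the formula in $t$ gives the equation.
\end{proof}

\begin{lemma}\label{approx}
It suffices to prove Theorems \ref{main}--\ref{w1} for regular coefficients.
\end{lemma}

\begin{proof}
Let $b^n,\sigma^n$ be the mollifications of $b,\sigma$ at scale $1/n$. They are regular, and $\|b^n-b\|_\infty+\|\sigma^n-\sigma\|_\infty\to0$. For large $n$ they satisfy $(\mathbf H^\gamma)$ and \eqref{dis} with constants $(2\kappa_0,\kappa_1/2,\kappa_2+1)$. They also inherit \eqref{mon}.

By Lemma \ref{tail}, the corresponding invariant measures $\mu^n$ and $\mu^n_\eta$ form tight sequences. For bounded continuous $g$, the one-step operators satisfy $T^n_\eta g\to T_\eta g$ boundedly and locally uniformly. Hence every limit point of $\mu^n_\eta$ is invariant for \eqref{em}, and so equals $\mu_\eta$.

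Suppose that $\mu^n\to\nu$ along a subsequence. By weak uniqueness for \eqref{sde} and \cite[Theorem IX.4.8]{JS03}, the stationary solutions converge in law to the solution of \eqref{sde} with initial law $\nu$. This limit is stationary, so $\nu=\mu$. Thus $\mu^n(g)-\mu^n_\eta(g)\to\mu(g)-\mu_\eta(g)$ for every $g\in C_b^\infty$, and the estimates pass to the limit.
\end{proof}

\section{Optimality of the exponents}\label{sB}

We first quantify the resonance described in the introduction. Below, $B(x,r)$ denotes a ball and $e_1$ is the first basis vector.

\begin{proposition}\label{res}
Let $\alpha\le1$ and $\sigma=\mathbb I$. There are $M\ge2\pi$ and $c>0$, depending only on $\Theta$, with the following property. Let $k,R\ge M$ and $\eta=2\pi/(kR)$. Suppose that $b$ satisfies $(\mathbf H^\gamma)$, \eqref{dis} and
\[
b(x)=\big(-R+k^{-\gamma}\sin(kx_1)\big)e_1\qquad\text{on }B:=B(4Re_1,2R).
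\]
Then $\cW_{\bd_\theta}(\mu,\mu_\eta)\ge cR^{-\alpha}k^{-\delta-\theta}$ for every $\theta\in[0,1]$.
\end{proposition}

\begin{proof}
Here $o(\cdot)$ refers to $k\wedge R\to\infty$, uniformly in $b$. Fix $\phi\in C_c^\infty(B(4e_1,1))$ with $0\le\phi\le1$ and $\phi=1$ on $B(4e_1,1/2)$. Put
\[
\phi_R:=\phi(\cdot/R),\qquad u(x):=\phi_R(x)\e^{ikx_1},\qquad\lambda:=c_*k^\alpha .
\]
Then $\eta\lambda=o(1)$, and $\mu(B)+\mu_\eta(B)\lesssim R^{-\alpha}$ by Lemma \ref{tail}.

\emph{Step 1: the mass of $\mu_\eta$ on $B$.} We claim that
\begin{equation}\label{mass}
\mu_\eta(\phi_R)\ge cR^{-\alpha}.
\end{equation}
Choose $\tilde\phi\in C_c^\infty(B(4e_1,1/2))$ with $0\le\tilde\phi\le1$ and $\tilde\phi=1$ on $B(4e_1,1/4)$. Choose $M_0=M_0(\Theta)$ with $\mu_\eta(|x|\le M_0)\ge1/2$. For large $R$, the function $T_\eta\tilde\phi_R-\tilde\phi_R$ is at least $c\eta R^{-\alpha}$ on $\{|x|\le M_0\}$, by the lower bound on the stable density. It is at least $-C\eta$ on the support of $\tilde\phi_R$, by \eqref{scal} and $|b|\lesssim R$ there. Elsewhere it is nonnegative. Its $\mu_\eta$-integral is zero, which proves \eqref{mass}.

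Next, apply \eqref{reg2} with $w=1$, $w'=C(1\wedge\jp x/R)^2$ and $2^j\asymp k$. Since $\mu_\eta(w')\lesssim R^{-\alpha}$, we obtain
\begin{equation}\label{osc}
\big|\mu_\eta(\phi_R\e^{2ikx_1})\big|+\big|\mu_\eta\big((\partial_1\phi)_R\,\e^{ikx_1}\big)\big|\lesssim k^{-\delta}R^{-\alpha}=o(R^{-\alpha}).
\end{equation}

\emph{Step 2: the action of the noise on $u$.} Let $m(\zeta)=-c_*|ke_1+\zeta|^\alpha$. Since $\alpha\le1$ and $k\ge1$,
\[
|\nabla m(0)|\lesssim1,\qquad|m(\zeta)-m(0)-\nabla m(0)\cdot\zeta|\lesssim|\zeta|^2,\quad\zeta\in\R^d .
\]
This follows from Taylor's formula for $|\zeta|\le1/2$, and from $|m(\zeta)-m(0)|\le c_*|\zeta|^\alpha$ otherwise. The function $\e^{\eta m}$ satisfies the same bounds with an extra factor $\eta$. Fourier inversion gives
\begin{equation}\label{noise}
\begin{aligned}
\sL^{(\alpha)}_{\mathbb I}u&=-\lambda u+O\big(R^{-1}\one_{\operatorname{supp}\phi_R}+R^{-2}\big),\\
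\E u(\cdot+L_\eta)&=\e^{-\eta\lambda}u+\eta\,O\big(R^{-1}\one_{\operatorname{supp}\phi_R}+R^{-2}\big).
\end{aligned}
\end{equation}

\emph{Step 3: the scheme.} Let $x':=x+\eta b(x)$. For small $\eta$, $x'\in\operatorname{supp}\phi_R$ implies $x\in B$. Because $k\eta R=2\pi$, for $x\in B$ we have
\begin{align*}
\e^{ikx_1'}&=\e^{ikx_1}\exp\big(i\eta k^{1-\gamma}\sin(kx_1)\big),\\
\phi_R(x')&=\phi_R(x)-\eta(\partial_1\phi)_R(x)+O(\eta k^{-\gamma}).
\end{align*}
Since $\eta\le1/k$, it follows that for all $x\in\R^d$,
\[
\frac{u(x')-u(x)}\eta=ik^{1-\gamma}\sin(kx_1)u(x)-(\partial_1\phi)_R(x)\e^{ikx_1}+O(k^{1-2\gamma})\one_B(x).
\]
Insert this and \eqref{noise} into $\mu_\eta(u)=\mu_\eta(T_\eta u)$, and take real parts. By \eqref{osc},
\begin{align*}
\frac{\e^{\eta\lambda}-1}\eta\operatorname{Re}\mu_\eta(u)&=-k^{1-\gamma}\big(\mu_\eta(\phi_R\sin^2(kx_1))+o(R^{-\alpha})\big)\\
&=-k^{1-\gamma}\big(\tfrac12\mu_\eta(\phi_R)+o(R^{-\alpha})\big).
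\end{align*}
As $\delta=\alpha+\gamma-1$, \eqref{mass} gives $\operatorname{Re}\mu_\eta(u)\le-ck^{-\delta}R^{-\alpha}$ when $k\wedge R$ is large.

\emph{Step 4: the SDE.} By \eqref{noise},
\[
\sL u=-(\lambda+ikR)u+O(k^{1-\gamma}\one_B+R^{-2}).
\]
Since $\mu(\sL u)=0$, we get $|\mu(u)|\lesssim k^{-\gamma}R^{-1-\alpha}=o(k^{-\delta}R^{-\alpha})$.

Finally, $g:=\operatorname{Re}u$ satisfies $|g(x)-g(y)|\lesssim k^\theta\bd_\theta(x,y)$. Steps 3 and 4 therefore give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{low}]
\emph{Case $\alpha\le1$.} Fix $\phi\in C_c^\infty(B(4e_1,3))$ with $0\le\phi\le1$ and $\phi=1$ on $B(4e_1,2)$. For finite or infinite sequences with $k_n\ge1$, $R_n\ge2$ and $R_{n+1}\ge8R_n$, define
\[
b(x):=-x+\sum_n\phi(x/R_n)\Big(x-R_ne_1+k_n^{-\gamma}\sin(k_nx_1)e_1\Big).
\]
The summands have disjoint supports. The functions $\phi(x/R_n)(x-R_ne_1)$ are uniformly Lipschitz, and the oscillating terms are uniformly $\gamma$-H\"older.

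On the $n$-th support, $x_1\ge R_n\ge|x|/7$. There $b(x)$ is a convex combination of $-x$ and a vector $-te_1$ with $t\ge R_n/2$. Hence $x\cdot b(x)\le-|x|^2/98$ everywhere. So $(\mathbf H^\gamma)$ and \eqref{dis} hold with constants that do not depend on the sequences. Let $M$ be given by Proposition \ref{res} for these constants.

For (i), use one summand. The choice $R=M$, $k=2\pi/(M\eta)$ gives the lower bound $c\eta^{\delta+\theta}$. The choice $k=M$, $R=2\pi/(M\eta)$ gives $c\eta^\alpha$.

For (ii) and (iii), take $R_n=8^nM$ and $\eta_n=2\pi/(k_nR_n)$. If $k_n=M$, all derivatives of $b$ of positive order are bounded, and (ii) follows. If $k_n=\e^{R_n}$, then $1/k_n\ge\eta_n$ and $R_n\le|\log\eta_n|$, and (iii) follows.

\emph{Case $\alpha>1$.} Here $\delta=\gamma$. Take
\[
b(x)=-x,\qquad\sigma(x)=(1+\eps\cos(kx_1))^{1/\alpha}\,\mathbb I,
\]
where $\eps=0$ or $\eps=k^{-\gamma}\le1/2$. These coefficients satisfy $(\mathbf H^\gamma)$ uniformly in $k$. Write $\hat\nu(t):=\nu(\e^{itx_1})$ and $A(t):=c_*|t|^\alpha/\alpha$.

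If $\gamma+\theta\ge\alpha$, take $\eps=0$. This is the Ornstein--Uhlenbeck example of \cite[Appendix B]{CXZZ}, for which
\[
\hat\mu(1)=\e^{-c_*/\alpha},\qquad\hat\mu_\eta(1)=\exp\Big(-\frac{c_*\eta}{1-(1-\eta)^\alpha}\Big).
\]
Since $\eta/(1-(1-\eta)^\alpha)=\frac1\alpha+\frac{\alpha-1}{2\alpha}\eta+O(\eta^2)$, the test function $\cos x_1$ gives the lower bound $c\eta$.

If $\gamma+\theta<\alpha$, take $\eps=k^{-\gamma}$. Apply It\^o's formula to $(s,x)\mapsto\exp(i\e^stx_1)$ along the stationary solution. The drift term cancels the time derivative, and we obtain, for $t>0$,
\[
\hat\mu'(t)=-A'(t)\Big(\hat\mu(t)+\frac\eps2\big(\hat\mu(t+k)+\hat\mu(t-k)\big)\Big).
\]
Hence
\[
\hat\mu(t)=\e^{-A(t)}-\frac\eps2\int_0^t\big(\hat\mu(r+k)+\hat\mu(r-k)\big)\e^{A(r)-A(t)}A'(r)\,\dif r .
\]
This first shows that $|\hat\mu-\e^{-A}|\le\eps$ on $\R$. Insert this bound into the integral with $t=k$, and keep the main term only on $[k-1,k]$. Since $A(k)-A(k-1)\ge A(1)$, we find
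\[
\operatorname{Re}\hat\mu(k)\le\e^{-A(k)}+\eps^2-\frac\eps2\e^{-A(1)}(1-\e^{-A(1)})\le-c_1k^{-\gamma}
\]
for large $k$, with $c_1=c_1(d,\alpha)>0$.

Now define $k$ by $c_*\eta k^\alpha=N$, where $N\ge1$ is a constant to be chosen. By invariance,
\[
\hat\mu_\eta(k)=\mu_\eta\big(\e^{ik(1-\eta)x_1}\e^{-N(1+\eps\cos kx_1)}\big)=\e^{-N}\hat\mu_\eta((1-\eta)k)+O(N\e^{-N/2}\eps).
\]
By \eqref{reg1} with $w=1$, we have $|\hat\mu_\eta(t)|\lesssim|t|^{-\gamma}$. Hence $|\hat\mu_\eta(k)|\le CN\e^{-N/2}k^{-\gamma}$, with $C$ independent of $N$ and $k$. Fix $N$ so that $CN\e^{-N/2}\le c_1/2$. For small $\eta$, the test function $\cos(kx_1)$ gives
\[
\cW_{\bd_\theta}(\mu,\mu_\eta)\ge ck^{-\gamma-\theta}\asymp\eta^{(\gamma+\theta)/\alpha}.\qedhere
\]
\end{proof}

\end{document}
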